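# On the Number of Unmeasured Confounders Needed to Hide a Causal Graph in Linear Models with Random Loadings

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) showed that the Bayes factor for a causal arrow between two jointly normal variables tends to one when the number $k$ of potential unmeasured confounders is large compared with the logarithm of the sample size $n$. Their argument, and its extension beyond normality, assumes that the competing confounded graphs induce equal or comparable priors on the distribution of the observables. In nonnormal linear models this assumption can fail, because the arrow can be identified in spite of confounding.

We find, up to a constant factor, how many confounders restore the impossibility. We study linear models with a fixed number $p\ge2$ of measured variables. The errors and confounders share a known law with a bounded density and exponential tails. Under the prior, the path coefficients and error scales are bounded and have bounded densities. The confounders' total effects are drawn independently of the graph from a law with a positive, well-behaved density component. If $k\ge C(\log n/\log\log n)^p$, the posterior distribution of the whole causal graph converges to its prior. If $k\le c(\log n/\log\log n)^p$ and the even cumulants of the common law are not too small, the posterior concentrates on the true graph. Both statements hold in probability, with the nuisance parameters drawn from the prior, and we show that the first can fail without this averaging.

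## 1. Introduction

Spirtes, Glymour, and Scheines (1993) gave methods that, under faithfulness, learn features of a causal directed acyclic graph (DAG) from observational data. Robins and Wasserman (1999) replied that the number of potential confounders should be allowed to grow with the sample size. Their theorem 1 says that the Bayes factor for an arrow tends to one if $k-\frac12\log_2 n\to\infty$. It concerns two normal variables and takes the prior for the identified parameters to be the same across graphs. Their theorems 2 and 3 drop normality, but require the induced priors on the observable distribution to have bounded density ratios. Glymour, Spirtes, and Richardson (1999) responded in the same volume.

Shimizu et al. (2006) later showed that nonnormality identifies linear causal models. Hoyer et al. (2008) and Salehkaleybar et al. (2020) showed that causal order remains identifiable under confounding, and Schkoda, Robeva, and Drton (2024) recover it from cumulants. In these models different causal hypotheses can induce mutually singular priors on the observable distribution. The theorems of Robins and Wasserman then do not apply.

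The known negative results do not fill this gap. Robins et al. (2003) rule out uniformly consistent tests, and Genin (2021) shows that confounding precludes finite-sample error control in nonnormal linear models. For linear mixtures of many sources in fixed dimension, Anderson et al. (2014) construct exponentially close pairs of models, with source laws tailored to the loadings. Xiao et al. (2026) obtain exponential sample size bounds for a fixed source law and equally spaced loadings in the plane. Regev and Vijayaraghavan (2017) show that most random normal mixtures, in certain regimes, have a nearly indistinguishable partner. Results of this kind exhibit close distributions. They do not control a Bayes factor, which depends on how much prior mass each hypothesis places near the truth.

We work directly with a prior on the structural parameters and assume nothing about the prior it induces on the observables. Under assumptions 1 to 3 below (a common light-tailed law, bounded coefficients, and independent random total effects), theorem 1 shows that the data are asymptotically uninformative about the entire graph once $k\ge C(\log n/\log\log n)^p$. Theorem 2 shows that this order is exact for laws such as the Laplace and the uniform. Theorem 3 allows unknown, different light-tailed laws drawn from a common prior, at the cost of roughly a factor $\log n$ in $k$.

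Our prior differs from that of Robins and Wasserman, and our conclusion averages over the nuisance parameters, whereas theirs holds at each fixed truth. Our theorem therefore does not formally contain theirs. Proposition 1 shows that the averaging cannot be dropped in the nonnormal model.

## 2. A Linear Causal Model

Let $X=(X_1,\dots,X_p)$ be observed, with $p\ge2$ fixed, and let $U_1,\dots,U_k$ be unobserved potential confounders. Let $G$ be a DAG on the observed variables. No time order need be known. Suppose that

$$X=\Theta X+\sum_{j=1}^p\sigma_je_j\varepsilon_j+\sum_{i=1}^k\lambda_iU_i ,$$

where $e_j$ is the $j$th unit vector, $\lambda_i\in\mathbb R^p$, and $\Theta_{lj}\ne0$ exactly when $G$ has the arrow $j\to l$. Solving for $X$ gives

$$X=\sum_{j=1}^pw_j\varepsilon_j+\sum_{i=1}^kv_iU_i,\qquad w_j=\sigma_ja_j,\quad a_j=(I-\Theta)^{-1}e_j,\quad v_i=(I-\Theta)^{-1}\lambda_i. \tag{1}$$

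The vector $v_i$ is the total effect of $U_i$. By acyclicity, the $j$th coordinate of $a_j$ is 1. We call the $k+p$ vectors $w_j,v_i$ the *loadings* and write $Y$ for their list.

Fix a constant $H\ge2$. Let $\mathcal L$ be the class of laws with mean 0, variance 1, a density bounded by $H$, and $Ee^{|U|/H}\le H$.

**Assumption 1.** The $\varepsilon_j$ and $U_i$ are independent, with a common known law $F\in\mathcal L$.

**Assumption 2.** The prior for $(G,\Theta,\sigma)$ does not depend on $n$ or $k$. Given $G$, the nonzero entries of $\Theta$ lie in $[-H,H]$ and have a joint density bounded by $H$. Given $\Theta$, the $\sigma_j$ are independent, lie in $[1/H,H]$, and have densities bounded by $H$.

**Assumption 3.** The $v_i$ are independent of one another and of $(G,\Theta,\sigma)$, with common law $\nu=(1-\rho)\delta_0+\rho\,g(v)\,dv$. Here $0<\rho\le1$, and the density $g$ is bounded, continuous and positive, with a finite mean.

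When $\rho=1/2$, each potential confounder is present with probability one half and the probability of no confounding is $2^{-k}$, as in Robins and Wasserman (1999). Unfaithful distributions have prior probability zero.

Let $X^n$ be a sample of $n$ independent observations. Write $P_\Theta$ for its law given $\Theta$, with $\sigma$ and the $v_i$ integrated out. For a set $A$ of graphs with $0<P(A)<1$, such as "there is an arrow from $X_1$ to $X_2$," the Bayes factor is

$$B_n=\frac{P(A^c\mid X^n)/P(A\mid X^n)}{P(A^c)/P(A)}.$$

We put $\ell_n=\log n/\log\log n$ and write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. All distances between laws are in this norm. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $p,H,\rho,g$. In particular, $1/H\le|w_j|\le R_0$ for a constant $R_0$.

## 3. Analysis Using Nonnormality

Let $\kappa_j$ be the $j$th cumulant of $F$. By equation 1, the cumulant of $X$ with multi-index $\gamma$ is

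$$\operatorname{cum}_\gamma(X)=\kappa_{|\gamma|}\sum_{y\in Y}y^\gamma. \tag{2}$$

We call $\sum_y y^\gamma$ a *power sum* of degree $|\gamma|$. If no even cumulant of $F$ vanishes, the law of $X$ determines all power sums of even degree, and hence the nonzero loadings up to sign.

Suppose $p=2$, $X_1$ precedes $X_2$, and $\theta=\Theta_{21}$. The loading $w_1=\sigma_1(1,\theta)$ lies on the horizontal axis exactly when $\theta=0$. With prior probability one, no other nonzero loading lies on that axis. An investigator with unlimited data can thus decide whether $X_1$ causes $X_2$, however many confounders there are. We now ask what a finite sample can do.

## 4. An Analysis with Many Confounders

We shall move each $w_j$ by a small random amount without appreciably changing the law of the data. After the move, $w_j$ will pass for the loading of one more confounder. Hoyer et al. (2008) and Salehkaleybar et al. (2020) already observed that an error term and a confounder can exchange roles. Exchange alone does not suffice here, since a loading on an axis is singular with respect to $\nu$.

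The argument rests on three lemmas. The first is a standard second moment bound.

**LEMMA 1.** Let $\mu$ and $\nu$ be probability measures with $\mu\le K\nu$. The unordered list formed by one draw from $\mu$ and $r$ draws from $\nu$, all independent, is within $\sqrt{K/(r+1)}$ in law of the unordered list of $r+1$ independent draws from $\nu$.

*Proof.* After a random permutation, the first list has density $(r+1)^{-1}\sum_i(d\mu/d\nu)(y_i)$ with respect to $\nu^{r+1}$. This density has mean 1 and variance at most $K/(r+1)$. ∎

The second lemma says that a sample sees only cumulants of low order. Consider a *system* $(x_i,F_i)_{i=0}^N$ with $x_i\in\mathbb R^p$ and $F_i\in\mathcal L$. Its *output* is $\sum_ix_iU_i$, where the $U_i\sim F_i$ are independent. Given constants $R\ge1$ and $\alpha>0$, call the system *regular* if all $|x_i|\le R$ and $\sum_ix_ix_i^T\succeq\alpha NI$. Let $T$ be the vector with entries

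$$T_\gamma=\sum_i\kappa_{|\gamma|}(F_i)\,x_i^\gamma/\gamma!,\qquad 1\le|\gamma|\le m .$$

**LEMMA 2.** Let $m^2\le N\le m^{p+2}$, with $m$ sufficiently large in terms of $p,H,R,\alpha$. If all $|x_i|\le R$, then $|T_\gamma|\le C^m$, where $C$ may depend on $R$. If two regular systems satisfy $\max_\gamma|T_\gamma-T'_\gamma|\le m^{-m}$, the laws of their outputs are within $m^{-m/3}$.

The third lemma is the main step. It says that a number of random points proportional to the number of power sums can conceal a small displacement of one further point, even when the power sums are observed exactly. Let $g_0$ be the product of $p$ copies of the trapezoidal density that equals $1/3$ on $[-1,1]$ and falls linearly to zero at $\pm2$.

**LEMMA 3.** There is an integer $C_0=C_0(p)$ with the following property. Let $N=C_0m^p$, let $u_1,\dots,u_N$ be independent with density $g_0$, and put

$$S(h)=\Big(h^\gamma+\sum_{i=1}^Nu_i^\gamma\Big)_{|\gamma|\le m}.$$

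If $|h|\le m^{-1-1/p}$, the laws of $S(h)$ and $S(0)$ are within $Cm^{-1/(2p)}$.

Lemmas 2 and 3 are proved in section 8.

We also use the familiar device of *splitting*. Suppose $\nu\ge\eta\nu_0$, where $\nu_0$ is a probability measure and $0<\eta<1$. A draw from $\nu$ can be made by tossing a coin with success probability $\eta$, then drawing from $\nu_0$ on a success and from $(\nu-\eta\nu_0)/(1-\eta)$ on a failure. Among $k$ or more draws there are at least $\eta k/2$ successes, except with probability at most $e^{-\eta k/8}$. Given such tosses, we may designate $N\le\eta k/2$ of the draws as a sample from $\nu_0$ that is independent of the rest.

We can now carry out the analysis. Fix $\Theta$. For $0\le j\le p$, let $P^{(j)}$ be the law of the sample when the loadings are $w_{j+1},\dots,w_p$ together with $k+j$ independent draws from $\nu$. Then $P^{(0)}=P_\Theta$, while $Q=P^{(p)}$ does not depend on $\Theta$. We compare $P^{(j-1)}$ with $P^{(j)}$, conditionally on $\sigma_{j+1},\dots,\sigma_p$.

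Since $g$ is continuous and positive, there is a constant $\eta\in(0,1)$ such that $\nu\ge\eta\,g_0(v-w)\,dv$ whenever $|w|\le R_0$. Set

$$m=\big\lfloor(\eta k/(2C_0))^{1/p}\big\rfloor,\qquad N=C_0m^p,\qquad\delta=m^{-1-1/p}.$$

We may suppose that $k$ is large, since smaller values are covered by enlarging the constant in the final bound.

*Moving the loading.* Fix $w_j$ and a vector $h$ with $|h|\le\delta$. By splitting, except with probability $e^{-\eta k/8}$, we may take $N$ of the draws from $\nu$ to be $w_j+u_1,\dots,w_j+u_N$, with the $u_i$ as in lemma 3. By that lemma we can couple $(u_i)$ with a copy $(u_i')$ so that the lists

$$(0,u_1,\dots,u_N)\qquad\text{and}\qquad(h,u_1',\dots,u_N')$$

have identical power sums through degree $m$, except with probability $Cm^{-1/(2p)}$. By the binomial theorem, the power sums remain identical when both lists are translated by $w_j$.

The translated lists are bounded by a constant. Moreover, $N^{-1}\sum_i(w_j+u_i)(w_j+u_i)^T$ dominates the empirical covariance matrix of the $u_i$, and likewise for the $u_i'$. By Chebyshev's inequality, both lists therefore form regular systems for fixed $R$ and $\alpha$, except with probability $C/N$.

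Lemma 2 now puts their outputs within $m^{-m/3}$. Adding the contribution of the other loadings cannot increase this distance, and taking $n$ observations multiplies it by at most $n$. Hence replacing $w_j$ by $w_j+h$ changes the law of the sample by at most

$$Cm^{-1/(2p)}+nm^{-m/3}. \tag{3}$$

If $F$ is normal, the second term is unnecessary, since equal power sums of degree two give equal laws.

*Absorbing the loading.* Now draw $\sigma_j$ from its prior and draw $h$ uniformly from the ball of radius $\delta$. The bound (3) survives this averaging. Because the $j$th coordinate of $a_j$ is 1, we have $P(|\sigma_ja_j-x|\le\delta)\le2H\delta$ for every $x$. Thus $w_j+h$ has a density bounded by $C\delta^{1-p}$ and supported in a fixed ball, so its law is at most $C\delta^{1-p}\nu$.

By assumption 1, the law of the sample depends on the loadings only through their unordered list. Lemma 1 therefore lets us replace $w_j+h$ by a fresh draw from $\nu$ at a cost of

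$$\big(C\delta^{1-p}/k\big)^{1/2}=\big(Cm^{p-1/p}/k\big)^{1/2}\le Cm^{-1/(2p)}.$$

The resulting law is $P^{(j)}$. Summing over $j$, and using $m\asymp k^{1/p}$, we obtain

$$\sup_\Theta\|P_\Theta-Q\|\le\Delta_{n,k}:=Ck^{-1/(2p^2)}+Cn\exp\big(-ck^{1/p}\log k\big). \tag{4}$$

*The posterior.* Let $\pi$ be the prior for $\Theta$, which determines $G$, and let $M=\int P_\Theta\,d\pi$. Then $\|P_\Theta-M\|\le2\Delta_{n,k}$ for every $\Theta$. Bayes' formula gives

$$E_M\|\pi(\cdot\mid X^n)-\pi\|=\int\|P_\Theta-M\|\,d\pi\le2\Delta_{n,k}.$$

Under any $P_\Theta$ the same expectation is therefore at most $4\Delta_{n,k}$. Finally, if $k\ge C_*\ell_n^p$ with $C_*\ge1$, then $k^{1/p}\log k\ge C_*^{1/p}\log n$ for large $n$. So $\Delta_{n,k}\to0$ when $C_*$ is large. This proves the following theorem.

**THEOREM 1.** Under assumptions 1 to 3, inequality (4) holds for all $n\ge1$ and $k\ge2$. There is a constant $C_*$ such that, if

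$$k_n\ge C_*(\log n/\log\log n)^p,$$

then for every graph and every value of its coefficients $\Theta$,

$$\|\pi(\cdot\mid X^n)-\pi\|\to0\quad\text{and}\quad B_n\to1$$

in $P_\Theta$-probability. If $F$ is normal, the second term of (4) can be deleted, and $k_n\to\infty$ at any rate suffices.

Thus the data teach us essentially nothing about the presence, direction or size of any effect among the measured variables, even though the law of every latent variable is known.

*Remark:* The proof uses only that $\nu$ dominates a multiple of Lebesgue measure on a sufficiently large ball. The rest of $\nu$ may, for example, describe causes that affect only some of the measured variables.

## 5. An Analysis with Fewer Confounders

We next show that the reasoning of section 3 succeeds until $k$ reaches the order in theorem 1. Suppose that

$$|\kappa_{2j}|\ge(2j)^{-Hj}\qquad\text{for all }j\ge1. \tag{5}$$

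For $H$ large enough, this holds for the Laplace law, where $\kappa_{2j}=(2j)!/(j2^j)$. It also holds for the centered exponential and the uniform laws.

Let $m=\lfloor c_1\ell_n\rfloor$, where $c_1\le1$ will be chosen last. No other constant in the four steps below depends on $c_1$. The even polynomials, those with $q(-x)=q(x)$, of degree at most $m$ form a space of dimension at least $c_2m^p$, for some $c_2=c_2(p)\le1$. Put $c_*=c_2c_1^p/2$ and suppose $k\le c_*\ell_n^p$. Then $k<c_2m^p$ for large $n$. Set

$$R=m^{p+1},\qquad\beta=R^{-p},\qquad\epsilon=\beta/m .$$

Write $\|q\|_1$ for the sum of the absolute coefficients of $q$. This norm is submultiplicative. Expansion in Chebyshev polynomials shows that $\|q\|_1\le C^m\sup_{[-1,1]^p}|q|$ when $q$ has degree at most $m$.

We need the Remez inequality of Brudnyi and Ganzburg (1973). If $J\subset\mathbb R^p$ is a convex body, $E\subset J$ has positive volume, and $q$ has degree at most $d$, then

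$$\sup_J|q|\le\big(4p\,|J|/|E|\big)^d\sup_E|q|. \tag{6}$$

*Typical parameters.* Call $(\Theta,\sigma,v)$ *typical* if the following hold.

(a) All $|v_i|\le R$.

(b) Every nonzero entry of $\Theta$ has absolute value at least $\beta$.

(c) Every nonzero $v_i$ satisfies $|\psi(v_i)|\ge\beta$ for each of the linear forms $\psi(y)=y_l$ and $\psi(y)=y_l-\sum_{r\ne j}\Theta_{lr}y_r$, where $1\le j,l\le p$.

(d) For every nonzero $v_i$ there is an even polynomial $q_i$ of degree at most $m$, with $\|q_i\|_1\le m^{Cm}$, that equals 1 at $v_i$ and vanishes at every other $v_{i'}$.

These conditions fail with prior probability $O(1/m)$. For (a), use Markov's inequality and $k\le m^p$. For (b), use assumption 2. For (c), each form has a coefficient equal to 1, so the set $\{|y|\le R,\ |\psi(y)|<\beta\}$ has volume at most $C\beta R^{p-1}=C/R$. Now sum over $i$.

For (d), the dimension count provides a nonzero even polynomial of degree at most $m$ that vanishes at the other $v_{i'}$. Choose it as a measurable function of those points, with supremum norm 1 on $[-R,R]^p$. By (6), the part of this cube where its absolute value is at most $(5pR^{p+1})^{-m}$ has relative volume less than $R^{-p-1}$. A nonzero $v_i$ falls there with probability at most $C/R$. Otherwise, under (a), dividing the polynomial by its value at $v_i$ gives $q_i$. Sum over $i$ again.

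*Power sums locate the loadings.* We use the square of a polynomial that vanishes on the loadings, a standard tool in moment problems (Lindsay 1989). Let $Y$ and $Y'$ be the loadings of two typical parameters. Suppose some $x\in Y'$ is at distance at least $\epsilon$ from $0$ and from every $\pm y$ with $y\in Y$. Put $D_a(z)=|z-a|^2|z+a|^2$ and

$$q=\Big(1-D_x\sum_{i:\,v_i\ne0}\frac{q_i}{D_x(v_i)}\Big)\,D_0\prod_{j=1}^pD_{w_j}.$$

This polynomial is even and vanishes on $Y$ and at 0. For large $m$, its degree is at most $2m$ and $\|q\|_1\le m^{Cm}$. Since $D_x(x)=0$, we have $q(x)\ge\epsilon^{4(p+1)}$. Hence

$$\sum_{y\in Y'}q(y)^2-\sum_{y\in Y}q(y)^2\ge\epsilon^{8(p+1)}.$$

Expanding $q^2$ shows that, for a constant $C_1$, some power sum of even degree between 2 and $4m$ differs between $Y$ and $Y'$ by at least $m^{-C_1m}$.

*The loadings determine the graph.* Suppose instead that all these power sums differ by less than $m^{-C_1m}$. Then each loading in either list is *near* (within $\epsilon$ of) either zero or, up to sign, a loading in the other list. We claim that $G=G'$ when $m$ is large.

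Number the variables so that the arrows of $G'$ go from lower to higher indices. The first $j-1$ coordinates of $w_j'$ vanish, and its $j$th coordinate is at least $1/H$. For $j\ge2$, this and (c) show that $w_j'$ is near neither zero nor any $\pm v_i$. So it is near some $\pm w_{r(j)}$.

Coordinate $r(j)$ of $w_{r(j)}$ is at least $1/H$, so $r(j)\ge j$. For $j<l$, the $j$th coordinate separates $w_j'$ from $\pm w_l'$, so $r$ is one-to-one. It follows that $r(j)=j$, and the sign is positive. Dividing by the $j$th coordinates gives $|a_j-a_j'|\le C\epsilon$ for $j\ge2$. Now

$$(\Theta'-\Theta)a_j'=(I-\Theta)(a_j'-a_j),\qquad e_j=a_j'-\sum_{l>j}\Theta'_{lj}a_l' .$$

So columns $2,\dots,p$ of $\Theta$ and $\Theta'$ differ by at most $C\epsilon$. By (b), the two graphs have the same arrows out of variables $2,\dots,p$. In particular, neither has an arrow into variable 1, and $w_j$ and $w_j'$ have first coordinate zero for $j\ge2$.

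The two parameters now play symmetric roles. Suppose the arrow $1\to l$ is in $G$ but not in $G'$, and let $\psi(y)=y_l-\sum_{r\ne1}\Theta_{lr}y_r$. Row $l$ of the equation $(I-\Theta)w_1=\sigma_1e_1$ gives $|\psi(w_1)|=\sigma_1|\Theta_{l1}|\ge\beta/H$. The same row for the second parameter, together with the closeness of the columns, gives $|\psi(w_1')|\le C\epsilon$.

The first coordinate of $w_1'$ is at least $1/H$, so $w_1'$ is near $\pm w_1$ or a nonzero $\pm v_i$. At that point $|\psi|\le C\epsilon=C\beta/m$. This contradicts either the bound on $\psi(w_1)$ or (c), and the claim follows.

*Estimating the power sums.* For a typical parameter, Minkowski's inequality bounds the $L^r$ norm of each $X_l$ by $m^C$ for $r\le8m$. By Chebyshev's inequality, all sample moments of order at most $4m$ are within $n^{-1/4}$ of their expectations, except with probability $m^{Cm}n^{-1/2}$.

A cumulant of order $r$ is a sum of at most $r^r$ products of moments. Each product has total order $r$ and a coefficient of absolute value at most $r!$. By (2) and (5), substituting sample moments therefore estimates all power sums of even degree up to $4m$ with error at most $m^{Cm}n^{-1/4}$.

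Since $m^m\le n^{c_1}$, we can fix $c_1$ so small that this error is less than $m^{-C_1m}/2$ with probability tending to one. Let $\hat G$ be the graph of any typical parameter whose power sums differ from the estimates by less than $m^{-C_1m}/2$. By the claim, at most one graph qualifies, and $P(\hat G=G)\to1$. The expected posterior probability of $\hat G$ equals $P(\hat G=G)$, so it too tends to one. This proves the converse to theorem 1.

**THEOREM 2.** Under assumptions 1 to 3 and condition (5), there is a constant $c_*>0$ such that, if

$$k_n\le c_*(\log n/\log\log n)^p$$

and the parameters are drawn from the prior, the posterior probability of the true graph tends to one in probability. In particular, in probability, $B_n\to0$ given $A$ and $B_n\to\infty$ given $A^c$.

For these laws, then, the logarithm of the sample size needed to learn the graph is of order $k^{1/p}\log k$.

*Remark:* Take $p=2$, $\rho=1/2$ and $k_n=\lceil(\log n)^{3/2}\rceil$. The prior probability of no confounding is then smaller than every power of $1/n$, yet the Bayes factor is consistent. So the density ratio assumption in theorem 3 of Robins and Wasserman (1999) cannot simply be deleted.

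## 6. Sensitivity to the Assumptions

### 6.1 Unknown and Unequal Laws

Replace assumption 1 by the following.

**Assumption 1′.** The laws of the $k+p$ latent variables are independent draws from an arbitrary prior $\Pi$ on $\mathcal L$, independent of the other parameters. Given their laws, the latent variables are independent.

We repeat the replacement argument of section 4, now with pairs consisting of a loading and a law, and with $\nu\times\Pi$ in place of $\nu$. An entropy bound takes the place of lemma 3.

Let $D=\{u:1\le|u|\le2\}$. Choose $\eta\in(0,1)$ so that $\nu$ dominates $\eta$ times the uniform law on $sD$ for every $s\in[1/(2H),R_0]$. Suppose that $k/(\ell_n^p\log n)\to\infty$, and put

$$m=\lceil7\ell_n\rceil,\qquad N=\min\big(\lfloor\eta k/2\rfloor,\ m^{p+2}\big).$$

Then $nm^{-m/3}\to0$ and $N/(m^{p+1}\log m)\to\infty$.

Draw a system $(u_i,F_i)_{i=0}^N$ with the $u_i$ uniform on $D$ and the $F_i$ from $\Pi$, all independently. Let $\tilde T$ be its vector $T$, rounded down to multiples of $m^{-m}$. By the first part of lemma 2, the entropy of $\tilde T$ is at most $Cm^{p+1}\log m$. Independence and symmetry give the following bound on mutual information:

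$$(N+1)\,I(u_0;\tilde T)\le I(u_0,\dots,u_N;\tilde T)\le Cm^{p+1}\log m .$$

By Pinsker's inequality, there is a point $u\in D$, depending on $n$, such that fixing $u_0=u$ changes the law of $\tilde T$ by $o(1)$.

Couple the system having $u_0=u$ with the original system so that their vectors $\tilde T$ agree with probability $1-o(1)$. Both systems are regular with probability $1-o(1)$. By lemma 2, the marginal laws of $n$ observations from the two systems are within $o(1)$.

Now apply to every observation the same rotation and scaling, chosen to send $u$ to $w_j$. The scale factor $s$ lies in $[1/(2H),R_0]$, and the distance between the laws is unchanged. So, in the presence of $N$ loadings uniform on $sD$, the loading $w_j$ may be replaced by one more such loading at cost $o(1)$, uniformly in $w_j$. Splitting supplies those $N$ loadings. Lemma 1 then replaces the new pair by a draw from $\nu\times\Pi$ at cost $(\eta k)^{-1/2}$.

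Doing this for $j=1,\dots,p$ gives $\sup_\Theta\|P_\Theta-Q\|\to0$, where the laws of the latent variables are also integrated out. The last step of section 4 completes the proof of the next result.

**THEOREM 3.** Under assumptions 1′, 2 and 3, suppose that $k_n/(\ell_n^p\log n)\to\infty$. This holds, for example, if $k_n\ge(\log n)^{p+1}$. Then, for every $\Theta$, $\|\pi(\cdot\mid X^n)-\pi\|\to0$ and $B_n\to1$ in $P_\Theta$-probability.

### 6.2 Priors That Link Confounding to the Graph

Assumption 3 makes the total effects independent of $\Theta$. More generally, let a hyperparameter $\zeta$ have a fixed joint prior with $\Theta$. Given $(\zeta,\Theta)$, let $\sigma$ be as in assumption 2. Independently of $\sigma$, let the $v_i$ be independent draws from a law $\nu_\zeta$ of the form in assumption 3. Suppose that, for constants $0<b_1\le b_2<\infty$,

$$b_1P(\zeta\in\cdot\mid A)\le P(\zeta\in\cdot\mid A^c)\le b_2P(\zeta\in\cdot\mid A). \tag{7}$$

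Under assumption 1, inequality (4) holds for each $\zeta$, with a law $Q_\zeta$ and constants that depend on $\zeta$. If $k_n/\ell_n^p\to\infty$, its right side tends to zero for each $\zeta$. By dominated convergence, the laws $P_A$ and $P_{A^c}$ of the sample under the two hypotheses are within $o(1)$ of the corresponding mixtures of the $Q_\zeta$. Hence, uniformly over events $E$,

$$b_1P_A(E)-o(1)\le P_{A^c}(E)\le b_2P_A(E)+o(1).$$

Since $B_n=dP_{A^c}/dP_A$, the events $\{B_n>b_2+t\}$ and $\{B_n<b_1-t\}$ have probability $o(1)$ under both laws, for any $t>0$.

**COROLLARY 1.** For this hierarchical prior, suppose that assumptions 1 and 2 and condition (7) hold and that $k_n/\ell_n^p\to\infty$. Then $P(b_1-t\le B_n\le b_2+t)\to1$ for every $t>0$.

For an example, put the prior on the direct effects. Let $\lambda_i$ be zero with probability $1-\rho$ and otherwise $N(0,\Omega)$. Let $\Omega$ be independent of $(\Theta,\sigma)$, with density proportional to $(1+\operatorname{tr}\Omega)^{-p^2}$ on the positive definite matrices. Take $\zeta=(I-\Theta)^{-1}\Omega(I-\Theta)^{-T}$. The map from $\Omega$ to $\zeta$ has Jacobian one and changes the trace by a bounded factor, so (7) holds.

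### 6.3 Averaging over the Loadings

Theorem 1 says nothing about a fixed truth that the prior regards as extremely improbable. We now show that its conclusion can fail there.

Let $p=2$, $\rho=1/2$, and let $F$ be the Laplace law. Let the prior charge just two graphs, one with the arrow $1\to2$ (the event $A$) and one with no arrow. Give $\theta=\Theta_{21}$ and $\sigma$ uniform priors on their ranges. Suppose the true law $P_0$ belongs to this model, has no confounders, and has coefficient $\theta_0\ne0$. Consider

$$\operatorname{cum}(X_1,X_1,X_2-\theta_0X_1,X_2-\theta_0X_1)=\kappa_4\sum_{y\in Y}y_1^2(y_2-\theta_0y_1)^2 .$$

This is zero under $P_0$. It is at least $\kappa_4\theta_0^2H^{-4}>0$ under every law without the arrow, whatever the value of $k$.

By Rosenthal's inequality, each $L^r$ norm of a linear combination of the latent variables is at most a constant, depending on $r$, times its $L^2$ norm. By the Paley–Zygmund inequality, a weakly convergent sequence of laws in the model therefore has bounded variances, and so its moments converge. It follows that some weak neighborhood of $P_0$ contains no law without the arrow.

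The two standard estimates of Schwartz (1965) now apply. First, $P_0$ can be tested against the complement of a weak neighborhood with uniformly exponentially small errors. So the integrated likelihood under $A^c$, divided by the likelihood at $P_0$, is at most $e^{-c'n}$ with probability tending to one, for some $c'>0$.

Second, if a fixed prior charges every Kullback–Leibler neighborhood of $P_0$, the corresponding ratio eventually exceeds $e^{-tn}$ for every $t>0$. The prior on the unconfounded model with the arrow has this property, because the Laplace log density is Lipschitz. That model has weight $2^{-k}$ under $A$. Hence $B_n\le2^ke^{-c'n/2}$ with probability tending to one.

**PROPOSITION 1.** In this example, $B_n\to0$ in $P_0$-probability whenever $k_n=o(n)$.

## 7. Implications and Limitations

In the analysis of Robins and Wasserman, the decisive quantity is the prior probability of no confounding. Theorem 2 shows that this probability is not decisive in nonnormal linear models. It can be zero while the graph is still learned.

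Under our assumptions, what matters is a comparison of two counts. A sample of size $n$ reveals on the order of $\ell_n^p$ power sums of the loadings. When the confounders are sufficiently fewer than the power sums, the graph can be recovered. When they are sufficiently more numerous, it cannot. For two measured variables the boundary is of order $(\log n/\log\log n)^2$, so a slowly growing number of confounders again suffices.

The results require linearity, light tails and a fixed $p$, and we have not tried to make the constants useful at ordinary sample sizes. They also treat an error term as comparable in size and shape to a single confounder. An investigator who knows that the error term is much larger than any confounder, or has a distinctive law, has information that our priors exclude. We do not know the best constants in theorems 1 and 2, or whether theorem 3 needs its extra factor of $\log n$.

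## 8. Cumulants and Power Sums of Random Loadings

### 8.1 Proof of Lemma 2

Constants here may depend on $R$ and $\alpha$. We need two facts about the characteristic function $\hat F$, both uniform over $F\in\mathcal L$.

First, the exponential moment gives $s_0\in(0,1]$ such that $|\hat F(s)-1|\le1/2$ for complex $|s|\le s_0$. There $\log\hat F$ is analytic and bounded by 1, so $|\kappa_j(F)|/j!\le s_0^{-j}$. This gives $|T_\gamma|\le(N+1)(pR/s_0)^m\le C^m$.

Second, for real $s$,

$$|\hat F(s)|\le\exp\{-c\min(s^2,1)\}. \tag{8}$$

To see this, write $1-|\hat F(s)|^2=E\{1-\cos s(U-U')\}$ for independent $U,U'\sim F$. The variable $U-U'$ has density at most $H$ and lies in $[-2,2]$ with probability at least $1/2$. The set of $x\in[-2,2]$ for which $sx$ is within $\eta\min(|s|,1)$ of $2\pi\mathbb Z$ has length at most $C\eta$. For a small constant $\eta$, the variable $U-U'$ thus lies in $[-2,2]$ and outside this set with probability at least $1/4$. Inequality (8) follows.

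Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of the two outputs, and put $t_0=s_0/(2R)$. For $|t|\le t_0$, the Taylor polynomial of $\log\varphi$ of degree $m$ is $\sum_\gamma T_\gamma(\mathrm it)^\gamma$. Therefore

$$|\log\varphi(t)-\log\tilde\varphi(t)|\le(m+1)^pm^{-m}+4(N+1)(R|t|/s_0)^{m+1}.$$

By (8) and regularity, both logarithms have real part at most $-cN|t|^2$. Use the inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, and maximize $|t|^{m+1}e^{-cN|t|^2}$ over $t$. Since $m^2\le N\le m^{p+2}$, we get

$$|\varphi(t)-\tilde\varphi(t)|\le(m+1)^pm^{-m}+CN(Cm/N)^{(m+1)/2}\le C^mm^{-m/2}\qquad(|t|\le t_0).$$

For $|t|>t_0$, regularity implies that at least $\alpha N/(2R^2)$ indices satisfy $|x_i^Tt|\ge t_0\sqrt\alpha/2$. By the Cauchy–Binet formula, there is also a set $\mathcal I$ of $p$ indices whose vectors $x_i$ have determinant at least $(\alpha/2)^{p/2}$ in absolute value. Applying (8) to the factors outside $\mathcal I$ gives

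$$|\varphi(t)|\le Ce^{-cN}\prod_{i\in\mathcal I}|\hat F_i(x_i^Tt)|\qquad(|t|>t_0).$$

The product has bounded $L^2(\mathbb R^p)$ norm, because $\int|\hat F_i|^2\le2\pi H$. The same holds for $\tilde\varphi$. By Plancherel's theorem, the two output densities differ by at most $C^mm^{-m/2}$ in $L^2$.

Each coordinate $Z$ of either output satisfies $Ee^{\pm s_0Z/R}\le(3/2)^{N+1}$. Both outputs therefore lie in $[-CN,CN]^p$, except with probability $2pe^{-N}$. The Cauchy–Schwarz inequality on this cube bounds the distance between their laws by $(CN)^{p/2}C^mm^{-m/2}+Ce^{-N}$. For large $m$ this is at most $m^{-m/3}$. ∎

### 8.2 A Sampling Inequality

We first show that random points control a space of weighted polynomials. Confining a polynomial by a weight is an idea associated with Mhaskar and Saff (1985). For Remez inequalities on discrete sets see Yomdin (2011), and for sampling inequalities in general see Dai, Kosov, and Temlyakov (2026). In the rest of the paper, constants depend only on $p$.

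Let

$$\phi(x)=3\int_0^1(1-s)^2\cos(sx)\,ds=\frac{6(x-\sin x)}{x^3}.$$

This function is entire of exponential type 1. On the real line, $\phi(0)=1$, $0<\phi<1$ elsewhere, $\phi(x)\asymp(1+x^2)^{-1}$, and $|\phi'(x)|\le C(1+x^2)^{-1}$. For a positive integer $L$, define

$$\omega(x)=\prod_{l=1}^p\phi(x_l)^{Lm}\phi(mx_l),\qquad\mathcal F=\{q\omega:\ q\text{ a polynomial of degree at most }m\}.$$

We choose $L$ so that, for every $f\in\mathcal F$, the maximum of $|f|$ is attained in $[-1,1]^p$. Let $r_1=\sup_{|x|\ge1}\phi(x)<1$, and choose $x_0\in(0,1)$ with $r_2=\min_{|x|\le x_0}\phi(x)>r_1$. Let $q$ be a univariate polynomial of degree at most $m$ with supremum norm 1 on $[-x_0,x_0]$. Chebyshev's growth bound gives $|q(x)|\le(2|x|/x_0)^m$ for $|x|\ge1$.

Since $|x|\phi(x)$ is bounded, $|q(x)|\phi(x)^{Lm}\phi(mx)$ is at most $C^mr_1^{Lm}$ for $|x|\ge1$. Its maximum on $[-x_0,x_0]$ is at least $cm^{-2}r_2^{Lm}$. These constants do not depend on $L$, so we can fix $L$ to make the second quantity larger for every $m\ge1$. Applying this to one coordinate at a time gives the required property.

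With $L$ fixed, both $m\omega$ and $|\nabla\omega|$ are at most $Cm\prod_l(1+m^2x_l^2)^{-1}$. Also $\phi(x)\ge1-x^2/2$. Hence

$$0<\omega\le1,\qquad\omega(x)\ge c\ \text{ for }|x|\le1/m,\qquad\int(m\omega+|\nabla\omega|)\le Cm^{1-p}. \tag{9}$$

Each $f\in\mathcal F$ is bounded and has exponential type at most $\tau=(L+1)m$ in each variable. Bernstein's inequality (Boas 1954) states that a function of exponential type $\tau$ that is bounded on the real line satisfies $\|f'\|_\infty\le\tau\|f\|_\infty$. Applying it repeatedly gives

$$\|\partial^\gamma f\|_\infty\le\tau^{|\gamma|}\|f\|_\infty. \tag{10}$$

Put $d=\lceil(\log m)^{2/3}\rceil$ and $\Lambda=2(9p)^d$. Note that $\Lambda$ grows more slowly than any positive power of $m$.

**LEMMA 4.** There is an integer $C_0=C_0(p)$ such that, for large $m$, a sample $u_1,\dots,u_N$ of size $N=C_0m^p$ from $g_0$ satisfies, with probability at least $1-1/m$,

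$$\|f\|_\infty\le\Lambda\max_i|f(u_i)|\qquad\text{for all }f\in\mathcal F. \tag{11}$$

*Proof.* Divide $[-1,1]^p$ into equal cubes whose side $s$ lies between $s_1/2$ and $s_1$, where $s_1=d/(18ep^2\tau)$. There are at most $Cm^p$ cubes. By (6), for each cube $J$ and each nonzero polynomial $q$ of degree at most $d$, the set

$$\big\{x\in J:\ |q(x)|>(9p)^{-d}\sup\nolimits_J|q|\big\} \tag{12}$$

has more than half the volume of $J$. These are positivity sets of polynomials of degree at most $2d$. They therefore form a class of Vapnik–Chervonenkis dimension at most $V=(2d+1)^p$ (Dudley 1978).

We apply the $\epsilon$-net theorem (Blumer et al. 1989). For such a class and $r\ge\max(V,16)$, the probability that $r$ independent points miss some member of probability greater than $1/2$ is at most $2(2er/V)^V2^{-r/4}$. With $r=64V$, this is at most $2^{-V}$.

The expected number of sample points in $J$ is $N3^{-p}s^p\ge cC_0d^p$. Choose $C_0$ so that this is at least $128V$. Then $J$ contains at least $64V$ points, except with probability $e^{-16V}$. Given their number, these points are independent and uniform on $J$.

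Thus the sample meets every set (12), in every cube, except with probability $Cm^p2^{-V}$. Since $p\ge2$, we have $V\ge(\log m)^{4/3}$, and this probability is less than $1/m$ for large $m$.

Suppose the sample meets all these sets. Let $f\in\mathcal F$ have $\|f\|_\infty=1$, attained at a point $x^*$ of a cube $J$. Let $q$ be the Taylor polynomial of $f$ of degree $d$ at $x^*$. By (10), on $J$,

$$|f-q|\le\frac{(p\tau s)^{d+1}}{(d+1)!}\le(18p)^{-d}.$$

Since $|q(x^*)|=1$, some $u_i\in J$ has $|q(u_i)|>(9p)^{-d}$. Then $|f(u_i)|\ge(9p)^{-d}-(18p)^{-d}\ge1/\Lambda$. ∎

### 8.3 Proof of Lemma 3

We express a motion of the extra point as a motion of the random points and then integrate by parts. This is the finite-dimensional form of Malliavin's method. Bally and Caramellino (2016) combine that method with splitting to prove central limit theorems in total variation. For a different total variation comparison of low-degree symmetric statistics, see Hsieh et al. (2026). The difficulty here is that the dimension of $S$ is proportional to $N$.

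We may assume that $m$ is large and $h\ne0$. Let $\mathcal E\subset\mathbb R^{pN}$ be the set of configurations $u=(u_1,\dots,u_N)$ satisfying (11). Measure distances in $\mathbb R^{pN}$ by the largest coordinate difference, and put $r_0=1/(2p\tau\Lambda)$. By (10), inequality (11) holds with $2\Lambda$ in place of $\Lambda$ on the open set $\mathcal O=\{u:\operatorname{dist}(u,\mathcal E)<r_0\}$. The cutoff

$$\chi(u)=\big(1-2\operatorname{dist}(u,\mathcal E)/r_0\big)_+$$

equals 1 on $\mathcal E$, is supported in $\mathcal O$, and has Lipschitz constant $2/r_0\le Cm\Lambda$.

Let $\hat h=h/|h|$. A dot will denote differentiation in the direction $\hat h$, and $\partial_i$ will denote differentiation with respect to $u_i$ in that direction. Put

$$\Phi(x)=(x^\gamma)_{|\gamma|\le m},\qquad b(x)=\omega(x)\Phi(x),\qquad b_i=b(u_i),\qquad\Gamma=\sum_ib_ib_i^T .$$

For a coefficient vector $y$, the function $f=y^Tb$ belongs to $\mathcal F$, and $y^T\Gamma y=\sum_if(u_i)^2$. So on $\mathcal O$ the matrix $\Gamma$ is invertible, and $y^T\Gamma y\le1$ implies $\|f\|_\infty\le2\Lambda$. In the norm

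$$\|z\|_*=(z^T\Gamma^{-1}z)^{1/2}=\sup\{y^Tz:\ y^T\Gamma y\le1\},$$

it follows, using (10) for the last bound, that for all $i$ and $x$,

$$\|b_i\|_*\le1,\qquad\|b(x)\|_*\le2\Lambda,\qquad\|\dot b(x)\|_*\le2p\tau\Lambda. \tag{13}$$

Fix $t\in[0,|h|]$ and let $x=t\hat h$. On $\mathcal O$ define

$$z_i=b_i^T\Gamma^{-1}b(x),\qquad\xi_i=z_i\,\omega(u_i)/\omega(x).$$

Then $\sum_iz_ib_i=b(x)$, so $\sum_i\xi_iq(u_i)=q(x)$ for every polynomial $q$ of degree at most $m$. In particular, $\sum_i\xi_i\dot\Phi(u_i)=\dot\Phi(x)$. For any smooth function $\Psi$ with values in $[0,1]$, the chain rule now gives

$$\frac{d}{dt}\Psi(S(t\hat h))=\sum_i\xi_i\,\partial_i\big[\Psi(S(t\hat h))\big]\qquad\text{on }\mathcal O. \tag{14}$$

Writing $\dot b_i=\dot b(u_i)$ and differentiating $z_i$, we find

$$\partial_iz_i=\dot b_i^T\Gamma^{-1}b(x)-b_i^T\Gamma^{-1}\big(\dot b_ib_i^T+b_i\dot b_i^T\big)\Gamma^{-1}b(x).$$

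By (13), $|z_i|\le2\Lambda$ and $|\partial_iz_i|\le Cm\Lambda^2$. Since $|x|\le1/m$, (9) gives $\omega(x)\ge c$. Therefore

$$|\xi_i|\le C\Lambda\,\omega(u_i),\qquad|\partial_i\xi_i|\le C\Lambda^2\big(m\omega(u_i)+|\nabla\omega(u_i)|\big). \tag{15}$$

Let $\bar g(u)=\prod_ig_0(u_i)$. Each function $\chi\xi_i\bar g$, extended by zero outside $\mathcal O$, is Lipschitz with compact support. Multiply (14) by $\chi\bar g$ and integrate by parts to obtain

$$\Big|\frac d{dt}E\big[\chi\,\Psi(S(t\hat h))\big]\Big|\le\int\Big|\sum_i\partial_i(\chi\xi_i\bar g)\Big|\,du .$$

We bound the three kinds of terms on the right using (9) and (15).

1. The terms that differentiate $\xi_i$ contribute at most $CN\Lambda^2m^{1-p}\le Cm\Lambda^2$.
2. The terms that differentiate $\chi$ add up to the derivative of $\chi$ along the vector $(\xi_1\hat h,\dots,\xi_N\hat h)$. Almost everywhere, this is at most $(2/r_0)\max_i|\xi_i|\le Cm\Lambda^2$ in absolute value.
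3. Since $g_0$ is Lipschitz, the terms that differentiate $\bar g$ contribute at most $CN\Lambda\int\omega\le C\Lambda$.

By lemma 4, $0\le E[(1-\chi)\Psi(S(t\hat h))]\le1/m$. Integrating over $t$ therefore gives

$$|E\Psi(S(h))-E\Psi(S(0))|\le\frac1m+Cm\Lambda^2|h|\le\frac1m+C\Lambda^2m^{-1/p}\le Cm^{-1/(2p)} .$$

The supremum of the left side over smooth $\Psi$ with values in $[0,1]$ is the distance between the two laws. ∎
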